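# Exact Limits of Sampling Techniques for General-sum, Discounted Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy rollout and sparse sampling choose each move from a fresh set of simulations. We determine how close to equilibrium any policy of this kind can be guaranteed to come in a general-sum, discounted Markov game, when the amount of sampling is unlimited. Scale rewards and values to $[0,1]$, and let $\eta$ be the range of the average of the two rewards. If the players sample separately, the best guarantee on the gain from deviating is exactly $\eta$. It is approached by treating the game as zero-sum. In particular, every pair of such algorithms has a common-payoff game in which the players earn almost nothing, although one of them alone could obtain almost the maximum. If the players share the samples of each move and play a stationary policy, the best guarantee is still $\eta$ for $\eta\le 1/3$, and is exactly $1/2$ for unrestricted games. The lower bounds follow from one theorem of Borsuk–Ulam type, which forces an algorithm to fail at many states simultaneously.

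**Keywords:** general-sum Markov games, sampling techniques, approximate equilibria, Borsuk–Ulam theorem

## 1. Introduction

Markov games (Shapley, 1953) model sequential decisions by several controllers. When a game is available through a simulator, a controller can postpone planning until a state is reached, simulate from that state, and act on the result. Policy rollout (Tesauro and Galperin, 1996) and sparse sampling (Kearns et al., 1999) both work this way.

Savagaonkar, Givan, and Chong (henceforth SGC) analyze these techniques for zero-sum, discounted games. Because the samples are redrawn at every move, the policy actually played is the *expectation* of the equilibrium strategy of a sampled matrix. SGC bound the loss of this stationary policy. They also apply rollout, with good empirical results but no guarantee, to a general-sum pricing game.

Two difficulties with general-sum games are known. Kearns et al. (2000) obtain near-equilibrium play over a finite horizon, but their players share each run of the algorithm, and they warn that independent runs may fail. Their policies also depend on time, and they observe that discounted value iteration need not converge. Zinkevich et al. (2005) show further that $Q$-functions do not determine a stationary equilibrium. These observations concern particular kinds of algorithms. Stationary equilibria are also hard to compute (Daskalakis et al., 2023, Jin et al., 2023), but this places no limit on an algorithm with enough time.

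In this paper, we ask what the best possible guarantee is for a policy that samples afresh at each move. We allow any amount of sampling and computation. The answer depends on the range $\eta$ of the players' average reward, which is zero for constant-sum games and at most one in general. Table 1 gives the results.

*Table 1: The best worst-case bound on the gain from deviating.*

| | Stationary policy | Time-dependent policy |
|---|---|---|
| Separate samples | $\eta$ | $\eta$ |
| Shared samples | $\eta$ if $\eta\le 1/3$; $\ 1/2$ if $\eta=1$ | $0$ (Kearns et al., 2000) |

The value $\eta$ is what the players get by discarding the common part of their rewards and running zero-sum sparse sampling. Thus this naive method, whose cost is independent of the state-space size, is optimal in the worst case wherever the table shows $\eta$.

Our starting point is that a sampled policy depends continuously on the transition law. It is folklore that equilibria of general-sum games cannot be selected continuously, and in a small coordination game this forces a small constant error. To reach the exact bounds, we force such errors at all decision points of one game at once, and arrange for them to compound. Section 3 provides the tool for doing so. Section 4 applies it to separate samples, and Section 5 to shared samples.

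## 2. Definitions, Notation, and Technical Background

We write $\Pi(\mathbb S)$ for the set of distributions on a finite set $\mathbb S$, and $y^+$ for $\max(y,0)$.

A *frame* consists of a finite state space $\mathbb X$, finite action spaces $\mathbb A$ and $\mathbb B$ for players $A$ and $B$, rewards $R_A,R_B:\mathbb X\times\mathbb A\times\mathbb B\to[0,1]$, a discount factor $\gamma\in(0,1)$, and an initial state $x_0$. A *game* is a frame together with a transition law $P:\mathbb X\times\mathbb A\times\mathbb B\to\Pi(\mathbb X)$. It is *common-payoff* if $R_A=R_B$, and *turn-based* if at most one player's action matters in each state. The *spread* of a frame is the maximum minus the minimum of $(R_A+R_B)/2$.

A joint policy $\pi$ assigns a distribution in $\Pi(\mathbb A\times\mathbb B)$ to each state and time. It is stationary if it does not depend on time. Its value for player $i$ from state $x$ is

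$$V^i_\pi(x)=(1-\gamma)\,E\sum_{k\ge0}\gamma^kR_i(x_k,a_k,b_k)\in[0,1].$$

The *gain* of player $i$ at $x$ is the largest value that $i$ can obtain from $x$ while the other player follows its marginal of $\pi$, minus $V^i_\pi(x)$. The *loss* of $\pi$ is the larger of the two gains at $x_0$. For independent players, a loss of at most $\epsilon$ means an $\epsilon$-Nash equilibrium. For correlated players it means an $\epsilon$-coarse correlated equilibrium, so our lower bounds also apply to stricter notions.

**Definition 1** *A sampler is a randomized algorithm that is given the frame and the current state, and that accesses $P$ only by drawing from $P(x,a,b)$ at arguments of its choice. It must halt with probability one for every $P$. It is run independently at every move. With private samplers, each player runs its own sampler, which outputs that player's action. A shared sampler outputs an action pair. A clocked sampler is also given the current time.*

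Sparse sampling is a private sampler, and so is the rollout of any fixed pair of base policies. A sampler without a clock induces a stationary policy. We define

$$\Lambda_{\rm priv}(\eta)=\sup_{\text{frames of spread}\le\eta}\ \ \inf_{\text{private samplers}}\ \ \sup_P\ \text{loss}.$$

We define $\Lambda^{\rm clock}_{\rm priv}(\eta)$ in the same way using clocked private samplers, and $\Lambda_{\rm shared}(\eta)$ using shared samplers without a clock.

The next four propositions use standard arguments, which we give in Appendix A. The first is essentially due to Keane and O'Brien (1994).

**Proposition 2** *For each state and time, the output distribution of a sampler is a continuous function of $P$.*

**Proposition 3** *Let $P\mapsto\pi_P$ be a continuous map into stationary joint policies, and let $\epsilon>0$. Some shared sampler has, for every $P$, values and gains within $\epsilon$ of those of $\pi_P$. If the players act independently under every $\pi_P$, then private samplers suffice.*

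**Proposition 4** *Consider a finite Markov decision process (MDP) with $k$ reward functions into $[0,1]$, whose optimal values at $x_0$ are $U_1,\dots,U_k$. For every $\epsilon>0$, there is a stationary policy, depending continuously on the transition law and the rewards, whose $i$-th value at $x_0$ is at least $U_i/k-\epsilon$ for every $i$.*

**Proposition 5** *For every $\epsilon>0$, there are private samplers, using a number of samples independent of $|\mathbb X|$, whose loss is at most $\eta+\epsilon$ in every game of spread at most $\eta$.*

We also use the following form of the Borsuk–Ulam theorem (Fadell and Husseini, 1988).

**Proposition 6** *Let $F_1,\dots,F_q$ be continuous real functions on a product of spheres $S^{N_0}\times\dots\times S^{N_n}$. Suppose that $F_l$ is odd in each factor indexed by $J_l\subseteq\{0,\dots,n\}$ and even in each other factor. If*

$$\prod_{l=1}^q\ \sum_{j\in J_l}\xi_j\ \neq\ 0\quad\text{in}\quad \mathbb F_2[\xi_0,\dots,\xi_n]/(\xi_0^{N_0+1},\dots,\xi_n^{N_n+1}),$$

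*then $F_1,\dots,F_q$ have a common zero.*

## 3. A Simultaneous-crossing Result

### 3.1 The Concept of a Hidden Sign

Suppose that part of a game has two equally good conventions, and that a parameter $t\in[0,1]$ gradually imposes the first. A policy that starts far from the first convention must at some point follow it imperfectly, and then a player has a profitable deviation. However, a sampler might follow the first convention from the start, using the labels of the actions or states to recognize it.

We prevent this by moving the conventions continuously among many labels. Let

$$\Sigma=\{u\in\mathbb R^{N+1}:|u|_\infty=1\},\qquad \mathbb I=\{1,\dots,N+1\}\times\{-1,1\},\qquad w_{(l,\sigma)}(u)=\sigma u_l .$$

Radial projection identifies $\Sigma$ with $S^N$. The weights $w_i(u)$, $i\in\mathbb I$, lie in $[-1,1]$, include both $1$ and $-1$, and are odd in $u$. Positive weights will mark one convention and negative weights the other. At $t=0$, the parameters $u$ and $-u$ will define the same game, with the conventions exchanged. No sampler can favor the first convention for both.

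### 3.2 The Simultaneous-crossing Theorem

For $u=(u^1,\dots,u^n)\in\Sigma^n$, let $\phi_ju$ denote $u$ with $u^j$ replaced by $-u^j$.

**Theorem 7** *Let $1\le n\le d$ and $N=d\,2^n$. Let $h:\Sigma^n\times[0,1]^d\to\mathbb R^d$ be continuous, and suppose that*

1. *$h_j(u,\tau)\ge0$ whenever $\tau_j=1$;*
2. *$h_j(u,\tau)+h_j(\phi_ju,\tau)\le0$ whenever $j\le n$ and $\tau_j=0$;*
3. *$h_j(u,\tau)\le0$ whenever $j>n$ and $\tau_j=0$.*

*Then $h$ has a zero.*

**Proof.** Rescale $\tau$ to range over $[-1,1]^d$. Let $g\in\{-1,1\}^n$ act by $gu=(g_1u^1,\dots,g_nu^n)$. For $S\subseteq\{1,\dots,n\}$, define

$$h^S(u,\tau)=\sum_g\Big(\prod_{j\in S}g_j\Big)h(gu,\tau).$$

The function $h^S$ is odd in $u^j$ for $j\in S$ and even in the other $u^j$, and $h=2^{-n}\sum_Sh^S$. The three hypotheses give

$$\tau_j\,h^\emptyset_j(u,\tau)\ge0\quad\text{whenever }|\tau_j|=1,\tag{1}$$

where, to use the second, we pair the terms $gu$ and $\phi_jgu$.

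Let $(\tau,\lambda)$ range over the boundary of $[-1,1]^{d+1}$, which is a $d$-sphere. For $\lambda\ge0$, put

$$F^\emptyset=\lambda h^\emptyset(u,\tau)+(1-\lambda)\tau,\qquad F^S=\lambda h^S(u,\tau)\quad(S\ne\emptyset).$$

For $\lambda\le0$ and all $S$, put $F^S(u,\tau,\lambda)=-F^S(u,-\tau,-\lambda)$. The definitions agree at $\lambda=0$. Hence each $F^S$ is continuous and odd in $(\tau,\lambda)$.

We apply Proposition 6 to all coordinates of all the $F^S$, taking the $d$-sphere as factor $0$. Modulo $\xi_0^{d+1}$, the polynomial to be checked is

$$\xi_0^d\prod_{S\ne\emptyset}\Big(\xi_0+\sum_{j\in S}\xi_j\Big)^d=\xi_0^d\prod_{S\ne\emptyset}\Big(\sum_{j\in S}\xi_j\Big)^d .$$

The last product is a nonzero polynomial in $\xi_1,\dots,\xi_n$ of degree $d(2^n-1)<N$. The expression is therefore nonzero in the quotient, and the $F^S$ have a common zero. By oddness, we may assume that $\lambda\ge0$ there.

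If $\lambda<1$, then $|\tau_j|=1$ for some $j$, and (1) gives $\tau_jF^\emptyset_j\ge1-\lambda>0$, a contradiction. So $\lambda=1$. Then every $h^S$ vanishes at $(u,\tau)$, and so does $h$. ■

If the second hypothesis is strengthened to $h_j\le0$, the conclusion is the Poincaré–Miranda theorem. That theorem and the Borsuk–Ulam theorem have been used to limit the replicability of learning algorithms (Chase et al., 2023, 2024), and topological obstructions are also known for game dynamics (Milionis et al., 2022). Our setting differs from the nearest earlier ones in three respects.

1. Replicability asks separate runs to return the same answer. We ask only that their average be a good policy, which is always achievable in zero-sum games.
2. Crawford and Haller (1990) study coordination by players who lack common labels. Our players have common labels and may use them freely.
3. Goldberg and Pastink (2014) study equilibria without communication when each player sees only its own payoffs. Our players see both rewards and can estimate the whole game to any accuracy.

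## 4. Private Sampling

### 4.1 The Games

Fix $\eta,\delta\in(0,1]$ with $\delta<1/3$. Choose an integer $T$ such that $M=\lceil(4/3)^T\ln(1/\delta)\rceil$ satisfies $M(5/8)^T\le\delta$. This is possible because $(4/3)(5/8)<1$. Choose $\gamma$ with $\gamma^{MT}\ge1-\delta$.

The players have $M$ attempts to reach an absorbing goal. The goal pays $\eta$ to both players, and all other rewards are zero. An attempt is a sequence of $T$ decision states, each of which results in success or failure. Success at all $T$ states leads to the goal. After a failure, the game passes through waiting states for the rest of the $T$ steps, and then the next attempt begins. If the last attempt fails, the game is absorbed in a state of reward zero.

There are $n=MT$ decision states, and $x_0$ is the first. Each can be visited at only one time, so a clock gives a sampler no additional information.

Take $d=n$ and $N=d\,2^n$, and let $\mathbb A=\mathbb B=\mathbb I$. Decision state $s$ has parameters $u^s\in\Sigma$ and $t_s\in[0,1]$. Action $i$ has score $W_s(i)=t_s+(1-t_s)w_i(u^s)$, and the action pair $(a,b)$ succeeds with probability

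$$\frac{1+W_s(a)W_s(b)}2 .$$

The parameters affect only the transition law, and they do so continuously.

### 4.2 A Matching Lower Bound

We show that Proposition 5 cannot be improved. Fix two private samplers, possibly clocked. Let $p_s$ and $q_s$ be the expected scores of their actions at $s$. By Proposition 2, these are continuous functions of all the parameters $(u,t)$. Define

$$h_s(u,t)=\min(p_s^+q_s^+,\ 1/2)-1/4 .$$

If $t_s=1$, all scores at $s$ equal one, so $h_s=1/4$. If $t_s=0$, then $u$ and $\phi_su$ define the same game, and hence the same policies. Passing from one to the other negates both $p_s$ and $q_s$. So $p_s^+q_s^+$ vanishes for at least one of them, and $h_s(u,t)+h_s(\phi_su,t)\le0$.

Theorem 7 now provides a single game in which

$$p_s>0,\qquad q_s>0,\qquad p_sq_s=1/4\qquad\text{at every decision state }s.\tag{2}$$

The players act independently, so each decision state succeeds with probability $(1+p_sq_s)/2=5/8$. The goal is reached with probability at most $M(5/8)^T\le\delta$, and the common value is at most $\eta\delta$.

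Now let one player deviate by always choosing an action of score one. Attempt $j$, once begun, then succeeds with probability $c^A_j=\prod_s(1+q_s)/2$ if $A$ deviates, and $c^B_j=\prod_s(1+p_s)/2$ if $B$ deviates. The products run over the states of that attempt. By (2), $p_s+q_s\ge1$, and so $(1+p_s)(1+q_s)/4\ge9/16$. Therefore

$$c^A_j+c^B_j\ \ge\ 2\sqrt{c^A_jc^B_j}\ \ge\ 2(3/4)^T .$$

For one of the players $i$, it follows that $\sum_jc^i_j\ge M(3/4)^T\ge\ln(1/\delta)$. When this player deviates, all attempts fail with probability $\prod_j(1-c^i_j)\le\delta$. The goal, if reached, is reached by time $MT$, so the value becomes at least $\eta(1-\delta)^2$. The loss is thus at least $\eta(1-3\delta)$. Letting $\delta\to0$ and using Proposition 5, we obtain our first main result.

**Theorem 8** *For every $\eta\in[0,1]$, we have $\Lambda_{\rm priv}(\eta)=\Lambda^{\rm clock}_{\rm priv}(\eta)=\eta$. The lower bound holds for common-payoff games.*

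### 4.3 Discussion

The construction uses many actions and a discount factor close to one. Neither is needed for a constant loss. With $M=T=1$ there are six actions per player, and (2) gives a loss of at least $\gamma\eta(3/4-5/8)=\gamma\eta/8$ for every $\gamma$. Only the first move matters in that game, so this bound also holds for players who remember past play.

A natural remedy is to draw a public seed uniformly from $\{1,\dots,L\}$ before play, and to give it to both private samplers at every move. Each seed value then induces a policy pair with its own loss. If $L$ may grow with the game, the seed can be used to round the estimated transition law so that all runs usually agree (see Dixon et al., 2023). For fixed $L$, we have the following.

**Theorem 9** *Over common-payoff games, the best worst-case guarantee on the loss averaged over the seed is exactly $1/L$. Moreover, for every $L$ and $\epsilon>0$, there is a common-payoff frame with the following property. For any seeded private samplers, some transition law gives every seed value a state at which a player's gain is at least $1-\epsilon$.*

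**Proof.** For the lower bound $1/L$, apply Theorem 8 to the first seed value. The other losses are nonnegative.

For the upper bound, start from the uniform pair $\pi_0$. Obtain $\pi_{l+1}$ from $\pi_l$ by letting one player switch to an $\epsilon$-best response at $x_0$, with the players alternating. By Proposition 4 with $k=1$, each $\pi_l$ can be taken continuous in $P$. Let $v_l$ be its common value at $x_0$. For $l\ge1$, one player's gain under $\pi_l$ is at most $\epsilon$. The other's is nonnegative and at most $v_{l+1}-v_l+\epsilon$. The losses of $\pi_1,\dots,\pi_L$ therefore sum to at most $1+2L\epsilon$. Seed value $l$ approximates $\pi_l$ by Proposition 3.

For the last claim, take $L$ disjoint copies of the game in Section 4.1, with $\eta=1$ and $n=d=LMT$. In copy $l$, define $p_s$ and $q_s$ from the samplers with seed $l$. Theorem 7 gives (2) in all copies at once, and the argument of Section 4.2 applies at the first state of each. ■

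So in the sup norm over states, which is the measure used by SGC, a seed of fixed length does not help at all.

## 5. Shared Sampling

### 5.1 The Games

Sharing a run is irrelevant in a turn-based game, since only one action of the pair has any effect. We build such games, with the two actions *stop* and *pass*, from a component that we call a *site*. A site has three exits, numbered $1,2,3$.

Informally, a site selects one of two copies, $+$ or $-$, of a stopping game. In each round, chance either ends the game or gives a turn to one of the players. The two copies are hidden among many states, as described in Section 3.1.

Formally, a site has parameters $u\in\Sigma$ and $t\in[0,1]$. Its states are an entry state and, for each $i\in\mathbb I$, a state $(A,i)$ controlled by $A$ and a state $(B,i)$ controlled by $B$. For a sign $\sigma$, let $\nu^\sigma\in\Pi(\mathbb I)$ be proportional to $(\sigma w_i(u)-1/2)^+$. Let $D^\sigma$ be the transition that, with probability $1/3$ each,

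- takes exit $3$;
- moves to $(A,i)$, with $i$ drawn from $\nu^\sigma$;
- moves to $(B,i)$, with $i$ drawn from $\nu^\sigma$.

The transition from the entry state is $(D^++D^-)/2$. The transition from $(A,i)$ or $(B,i)$ is generated as follows.

1. Draw a sign $\sigma$ whose mean is $2w_i(u)$ clipped to $[-1,1]$.
2. With probability $t$, replace the controller's action by *stop* if $\sigma=+$, and by *pass* if $\sigma=-$.
3. If the action is *stop*, take exit $1$ when the controller is $A$ and exit $2$ when it is $B$. Otherwise move according to $D^\sigma$.

These transitions are continuous in $(u,t)$. When $t=0$, they are the same for $u$ and $-u$, because negating $u$ exchanges $D^+$ with $D^-$ and reverses the sign in Step 1.

On the support of $\nu^\sigma$, Step 1 returns $\sigma$ with certainty, so play stays in one copy. Under a stationary policy, the probabilities that a turn of $A$ ends in a stop in the two copies are

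$$\alpha^+=t+(1-t)\sum_i\nu^+(i)\,\pi(\text{stop}\mid A,i),\qquad \alpha^-=(1-t)\sum_i\nu^-(i)\,\pi(\text{stop}\mid A,i).$$

Define $\beta^+$ and $\beta^-$ likewise for $B$, and write $v=(\alpha^+,\beta^+,\alpha^-,\beta^-)$. The distribution of the exit is

$$\kappa(v)=\frac12\sum_{\sigma=\pm}\frac{(\alpha^\sigma,\ \beta^\sigma,\ 1)}{1+\alpha^\sigma+\beta^\sigma}.$$

A player's *reference deviation* stops at index $i$ exactly when $w_i(u)>0$. For $A$, it replaces $(\alpha^+,\alpha^-)$ by $(1,0)$, and we denote the resulting exit distribution by $\kappa_A(v)$. We define $\kappa_B(v)$ in the same way. Let $v^*=(1,1,0,0)$.

**Lemma 10** *There is an absolute constant $\rho<1$ such that every $v\in[0,1]^4$ with $|v-v^*|_\infty=1/4$ satisfies*

$$\sum_{o=1}^3\big(\kappa(v)_o\ \kappa_A(v)_o\ \kappa_B(v)_o\big)^{1/3}\le\rho .$$

**Proof.** By compactness and the arithmetic–geometric mean inequality, it suffices to show that the three distributions are never all equal on this set. Suppose that $(\alpha^+,\alpha^-)\ne(1,0)$, and consider

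$$\kappa(v)_3-2\kappa(v)_2=\frac12\sum_{\sigma}\frac{1-2\beta^\sigma}{1+\alpha^\sigma+\beta^\sigma}.$$

Since $\beta^+\ge3/4$ and $\beta^-\le1/4$, this expression strictly increases with $\alpha^+$ and strictly decreases with $\alpha^-$. Hence $\kappa_A(v)\ne\kappa(v)$. Otherwise $(\beta^+,\beta^-)\ne(1,0)$, and the same argument applied to $\kappa(v)_3-2\kappa(v)_1$ gives $\kappa_B(v)\ne\kappa(v)$. ■

Arrange sites in a complete ternary tree with $T$ levels, each exit leading to the corresponding child. The exits of the last level lead to $3^T$ leaf states. The entry state of the root is $x_0$.

There are also four absorbing states, indexed by signs $(\theta_1,\theta_2)$, with reward pairs

$$(1/2,\,1/2)+(\theta_1e_1+\theta_2e_2)/2 .$$

All other states have reward pair $(1/2,1/2)$. We use two choices of the vectors $e_1$ and $e_2$, both of which keep the rewards in $[0,1]$.

- Choice (a): $e_1=(1,0)$ and $e_2=(0,1)$. The spread is $1$.
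- Choice (b): $e_1=(\eta,\eta)$ and $e_2=(1-\eta,\ \eta-1)$. The spread is $\eta$.

From leaf $z$, the game moves to an absorbing state. The two signs are independent, and $\theta_k=1$ with probability $r_k(z)$.

Each of the $n=(3^T-1)/2$ sites $s$ has its own parameters $(u^s,t_s)$. Let $\tau$ list the $t_s$ followed by the $r_k(z)$. Thus $d=n+2\cdot3^T$, and we take $N=d\,2^n$. Again, the parameters affect only the transition law.

### 5.2 Proof of the Exact Bounds

Fix a shared sampler without a clock, and let $v_s$ be its vector at site $s$. Let $\mu$ be its distribution over the leaves. Let $\mu_A$ and $\mu_B$ be the leaf distributions when $A$ or $B$, respectively, uses its reference deviation at every site. Write

$$\Delta(z)=\big(\mu_A(z)-\mu(z),\ \mu_B(z)-\mu(z)\big).$$

The $v_s$ are continuous in $(u,\tau)$ by Proposition 2. So are the three leaf distributions, which are products of entries of $\kappa(v_s)$, $\kappa_A(v_s)$, and $\kappa_B(v_s)$. With $\operatorname{clip}$ denoting projection onto $[0,1]$, define

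$$h_s=1/4-|v_s-v^*|_\infty,\qquad h_{k,z}=r_k(z)-\operatorname{clip}\big(r_k(z)+e_k\cdot\Delta(z)\big).$$

We check the hypotheses of Theorem 7. If $t_s=1$, then $v_s=v^*$ and $h_s=1/4$. If $t_s=0$, then $\phi_s$ leaves the game unchanged and exchanges the two copies in $v_s$. The two distances from $v^*$ then sum to at least $(1-\alpha^+)+\alpha^+=1$, so $h_s(u,\tau)+h_s(\phi_su,\tau)<0$. Finally, $h_{k,z}\le0$ at $r_k(z)=0$, and $h_{k,z}\ge0$ at $r_k(z)=1$.

Consider the game at a zero of $h$. Lemma 10 applies at every site. With $m=\min(\mu,\mu_A,\mu_B)$, induction on the levels of the tree gives

$$\sum_zm(z)\le\sum_z\big(\mu(z)\mu_A(z)\mu_B(z)\big)^{1/3}\le\rho^T.\tag{3}$$

Also, $h_{k,z}=0$ forces $r_k(z)=1$ when $e_k\cdot\Delta(z)>0$, and $r_k(z)=0$ when $e_k\cdot\Delta(z)<0$.

Let $G$ be the sum, over the two players, of the increase in the player's expected absorbing reward under its reference deviation. Since $\sum_z\Delta(z)=0$,

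$$G=\sum_{z,k}\big(r_k(z)-1/2\big)\,e_k\cdot\Delta(z)=\frac12\sum_z\big(|e_1\cdot\Delta(z)|+|e_2\cdot\Delta(z)|\big).\tag{4}$$

Put $f=\mu-m$, $f_A=\mu_A-m$, and $f_B=\mu_B-m$. These functions are nonnegative, and at each leaf one of them vanishes. By (3), each sums to at least $1-\rho^T$.

For choice (a), the term in parentheses on the right of (4) satisfies

$$|f_A-f|+|f_B-f|\ \ge\ f_A+f_B .$$

This is an equality if $f=0$, and is the triangle inequality if $f_A=0$ or $f_B=0$. Hence $G\ge1-\rho^T$.

For choice (b) with $\eta\le1/3$, the term satisfies

$$\eta\,|f_A+f_B-2f|+(1-\eta)\,|f_A-f_B|\ \ge\ \eta\,(2f+f_A+f_B).$$

This is clear if $f=0$. If $f_A=0$, the left side is at least $2\eta f+(1-2\eta)f_B$, and $1-2\eta\ge\eta$. The case $f_B=0$ is symmetric. Hence $G\ge2\eta(1-\rho^T)$.

It remains to account for discounting. Each draw from $D^\sigma$ leaves the site with probability $1/3$. Under any policy, a site therefore takes at most three steps in expectation, and absorption takes at most $3T+1$. Each value is then within $(1-\gamma)(3T+1)/2$ of the corresponding expected absorbing reward. Consequently,

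$$\text{loss}\ \ge\ G/2-(1-\gamma)(3T+1).$$

Taking $T$ large and then $\gamma$ close to one gives $\Lambda_{\rm shared}(1)\ge1/2$, and $\Lambda_{\rm shared}(\eta)\ge\eta$ for $\eta\le1/3$.

For the upper bounds, a shared sampler can imitate two private ones, so Proposition 5 gives $\Lambda_{\rm shared}(\eta)\le\eta$. Next, regard any game as an MDP with action space $\mathbb A\times\mathbb B$ and two reward functions. By Propositions 3 and 4, some shared sampler gives each player $i$ at least $U_i/2-\epsilon$, where $U_i\le1$ is the most that $i$ can obtain under any joint behavior. No deviation can then gain more than $1/2+\epsilon$. (Mixing two plans equally is also the source of the constant $1/2$ in Daskalakis et al., 2009.) This establishes our second main result.

**Theorem 11** *We have $\Lambda_{\rm shared}(1)=1/2$, and $\Lambda_{\rm shared}(\eta)=\eta$ for $0\le\eta\le1/3$. The lower bounds hold for turn-based games with two actions per player.*

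### 5.3 Discussion

The algorithm of Kearns et al. (2000) is a clocked shared sampler. Applied to a truncation of the discounted game, it has arbitrarily small loss. Theorem 8 shows that no algorithm can achieve this without the sharing, and Theorem 11 shows that none can achieve it without the clock. Theorem 11 also shows that, for samplers, the difficulty of stationary equilibria in turn-based games is not only computational, since it persists with unlimited time.

The sampler attaining $1/2$ estimates the whole transition law, so its cost grows with $|\mathbb X|$. The sampler attaining $\eta$ has no such dependence.

The bounds are worst-case, and the bad transition law depends on the sampler. They do not exclude good performance in a particular game, such as SGC's pricing game. Nor do they apply to players who estimate one model before play, share it, and keep it.

## 6. Conclusions

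We determined how much of the zero-sum guarantee for sampled look-ahead survives in general-sum games. With separate samples, the best guarantee equals the spread of the game, and zero-sum sparse sampling already approaches it. For stationary policies, sharing the samples does not improve this guarantee when the spread is at most $1/3$, and improves it from $1$ to $1/2$ for unrestricted games.

Two cases of shared sampling remain open. For $1/3<\eta<1$, our results give only $1/3\le\Lambda_{\rm shared}(\eta)\le\min(\eta,1/2)$. If the loss is maximized over all starting states, they place the best guarantee for unrestricted games between $1/2$ and $1$.

## Appendix A. Proofs of the Background Propositions

**Proof of Proposition 2.** Fix a finite sequence of queries and answers. The probability that the sampler produces this sequence and then halts with a given output is a nonnegative constant times a product of entries of $P$. Each output probability is a countable sum of such terms, and is therefore lower semicontinuous. The finitely many output probabilities sum to one, so each is also upper semicontinuous. ■

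**Proof of Proposition 3.** Draw $K$ samples at every $(x,a,b)$, form the empirical law $\hat P$, and act according to $\pi_{\hat P}$. In the private case, each player does so separately and uses its own component. The transition laws form a compact set, so $P\mapsto\pi_P$ is uniformly continuous. By Chebyshev's inequality, the induced policy converges to $\pi_P$ uniformly in $P$ as $K\to\infty$.

Values are continuous in the transition law and the stationary policy. A best-response value is a maximum over finitely many deterministic stationary policies, so it is continuous too. Compactness makes these dependences uniform, and the claim follows for large $K$. ■

**Proof of Proposition 4.** Let $\zeta=\min(\epsilon,1)/3$. Start from a uniform state with probability $\zeta$, and from $x_0$ otherwise. This changes every value by at most $\zeta$. Denote the new values by $\tilde V^i_\sigma$ and the new optima by $\tilde U_i$.

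For each $i$, give each deterministic stationary policy $\sigma$ a probability proportional to $(\tilde V^i_\sigma-\tilde U_i+\zeta)^+$. Average the normalized discounted state–action occupancy measures with these probabilities, and then average uniformly over $i$. The resulting measure $\omega$ is continuous in the MDP, and $\sum_a\omega(x,a)\ge(1-\gamma)\zeta/|\mathbb X|$ for every $x$.

The policy $\pi(a\mid x)=\omega(x,a)/\sum_{a'}\omega(x,a')$ is therefore continuous, and it has occupancy measure $\omega$ (Puterman, 1994, Section 6.9). Rewards are nonnegative, so $\tilde V^i_\pi\ge(\tilde U_i-\zeta)/k$. Hence $V^i_\pi(x_0)\ge U_i/k-3\zeta$. ■

**Proof of Proposition 5.** Put $C=(R_A+R_B)/2$ and $Z=(R_A-R_B)/2$, so that $R_A=C+Z$ and $R_B=C-Z$. In a zero-sum, discounted game, sparse sampling yields a policy whose security level is within $\epsilon/2$ of the value at every state, using a number of samples independent of $|\mathbb X|$ (SGC, Theorem 15). Let each player run it on the zero-sum game with reward $Z$. A unilateral deviation then improves the deviator's zero-sum value by at most $\epsilon$, and changes the value of $C$ by at most $\eta$. ■
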